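\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}

\title{Learning Gaussian Single-Index Models over Networks from a Random Start: Linear Sample Size for Clipped Stochastic Subgradient Descent and a Query Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence theorems for clipped distributed subgradient methods guarantee stationarity. Experiments show more: the signal is recovered from a random start with a sample size proportional to the dimension $n$. We prove such a guarantee for Gaussian single-index models whose index $s$ and label $y$ satisfy $\E[s|y]=0$. A fixed number of agents reuse their samples in minibatches, clip each sample subgradient, project onto the unit sphere, and communicate over a time-varying network. The loss derivative is bounded and piecewise polynomial, and may jump. If the population dynamics increase the overlap with the signal at rate $\gamma$ up to a target level, then, with probability tending to one, the agents get arbitrarily close to that level in $O(\log n)$ rounds from $Ln$ samples in total. The constant $L$ does not depend on the network. For Lipschitz derivatives it is $O(\gamma^{-2})$, other model constants being fixed. Conversely, if $L\,\E(\E[s^2|y]-1)^2<1$, every algorithm that makes $o(n/\log n)$ products with the data matrix or its transpose has vanishing overlap. In particular, the order $n/\gamma^2$ is optimal among such algorithms. For phase retrieval of a unit signal with any fraction below one of independent outliers, we also prove linear convergence.
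\end{abstract}

\section{INTRODUCTION}

Clipping is a standard way to protect stochastic gradient descent (SGD) from heavy-tailed noise. Hu, Sun, Chen, Wang and Wang \cite{hu} analyzed a clipped distributed subgradient method for weakly convex problems and bounded the gradient of the Moreau envelope along its iterates. Their experiment asks for much more. Twenty-eight agents, each with 84 Gaussian phase retrieval measurements, start from a random point and recover a signal of dimension 784. Stationarity cannot explain this, because the objective has nearly stationary points orthogonal to the signal \cite{ddp}, and a random start is almost orthogonal to it. This paper asks when a method of this kind finds the signal from a random start with $O(n)$ samples in total.

For the non-smooth phase retrieval loss, recovery from $O(n)$ samples is known from a good initial point, both centrally \cite{dr,ddp,ddc} and over networks \cite{cgs}. The authors of \cite{wdj} showed that the benign population landscape of this loss does not transfer to the empirical one. For the smooth loss, randomly initialized gradient descent succeeds with $n\,\mathrm{polylog}\,n$ samples \cite{ccfm}. One-pass SGD succeeds with $n\log n$ samples \cite{tv}, and in its usual step size range the logarithm is needed whenever the start is near a saddle of this type \cite{bgj}.

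Reusing the data may remove the logarithm, but the iterates then depend on the data throughout an escape that lasts order $\log n$ passes. Mean-field limits of multi-pass methods \cite{dandi,fw} describe a bounded number of passes, during which the overlap stays at zero in these models. The closest result is that of Kova\v{c}evi\'c et al.\ \cite{kov}. They obtained linear sample size for centralized full-batch gradient descent with a noiseless truncated quadratic link, and an $O(\log n)$ iteration bound from a small initialization.

On the negative side, Mondelli and Montanari \cite{mm} found the optimal threshold of spectral methods. Separable first-order methods cannot beat it in a bounded number of iterations \cite{cmw}, but from a random start that horizon is too short on either side of the threshold. Statistical-query and low-degree bounds are given in \cite{dplb}, and matrix--vector query bounds for principal component analysis in \cite{ser}.

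The contributions of this paper are as follows.

(1) We prove that distributed minibatch SGD with per-sample clipping learns from $O(n)$ reused samples in $O(\log n)$ rounds from a uniformly random start (Theorem~\ref{th:upper}). In contrast to \cite{kov}, the link and the noise are arbitrary subject to $\E[s|y]=0$ and a drift condition on the population dynamics, and the loss may be non-smooth. The total sample size is independent of the network, so each agent may have far fewer samples than unknowns.

(2) We prove that below the spectral threshold, $o(n/\log n)$ adaptive matrix--vector products give vanishing overlap (Theorem~\ref{th:lower}). Compared with \cite{cmw}, the horizon grows from a constant to nearly $n$, and the computation between products is unrestricted. Together, the two theorems determine which models with $\E[s|y]=0$ can be learned from $O(n)$ samples by such methods (Corollary~\ref{cor}).

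(3) For robust phase retrieval of a unit signal, we obtain approximate recovery under independent noise with no moment assumption. With exact inliers and any fraction below one of independent outliers, we obtain linear convergence (Theorem~\ref{th:pr}).

Both main proofs track the overlap of the signal with the \emph{whole subspace} explored so far. They start from the Gaussian conditioning technique of \cite{bolt,bm}, which was used over growing horizons for message passing in \cite{lfw}.

\section{NOTATIONS AND PRELIMINARIES}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The set $\Omega$ is the unit sphere of $\R^n$, and $\mathcal P_\Omega[x]=x/\|x\|$. The standard normal density is $\varphi$, and $\clip(t)=\max\{-1,\min\{1,t\}\}$. All limits are taken as $n\to\infty$ with the other parameters fixed. The abbreviation w.h.p.\ means with probability tending to one.

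\subsection{Network}
There are $N\ge1$ agents. In round $k$, agent $i$ gives weight $a_{i,l}(k)\ge0$ to agent $l$. The matrices $A(k)=[a_{i,l}(k)]$ are deterministic and do not depend on $n$.

\subsection{Uniform Deviations}
Let $\E_m$ denote the mean over $m$ independent copies of a random vector.

\begin{lemma}[{\cite{gj}; \cite[Theorems 2.5.2, 2.6.7, 2.14.1]{vw}}]\label{lem:vc}
Let $\mathcal C$ be a class of functions with $d$ real parameters, evaluated by one program that uses at most $t$ arithmetic operations and comparisons. Suppose $|f|\le F$ for all $f\in\mathcal C$, with $\|F\|_2<\infty$. Then the subgraphs have VC dimension $O(dt)$, and
\[
\E\sup_{f\in\mathcal C}|\E_mf-\E f|\le C\sqrt{dt/m}\,\|F\|_2 .
\]
Moreover, $\mathcal C$ is Donsker. Thus, if data-dependent $f_m\in\mathcal C$ satisfy $\|f_m-f\|_2\to0$ in probability for a fixed $f\in\mathcal C$, then $\sqrt m(\E_m-\E)(f_m-f)\to0$ in probability.
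\end{lemma}

The other concentration inequalities that we use can be found in \cite{blm}.

\section{PROBLEM FORMULATION}

Let $x^*\in\Omega$ be unknown, and fix $L>0$. Agent $i$ holds $m=\lceil Ln/N\rceil$ samples $(w_j,y_j)$, $j\in\mathcal J_i$. The total is $M=Nm$, and $W\in\R^{M\times n}$ has rows $w_j^\top$. The agents work on
\[
\min_{x\in\Omega}\ \frac1N\sum_{i=1}^N\frac1m\sum_{j\in\mathcal J_i}\ell(\ip{w_j}{x},y_j),\qquad \ell(u,y)=\int_0^u\psi(t,y)\,dt ,
\]
where $\psi$ is typically the clipped derivative of another loss. Their goal is a large overlap $|\ip{x}{x^*}|$.

\begin{assumption}[Network]\label{as:net}
Each $A(k)$ is doubly stochastic. For some integer $B$, any two rows of any product $A(k+B-1)\cdots A(k)$ are at $\ell_1$ distance at most one.
\end{assumption}

\begin{assumption}[Data]\label{as:data}
The samples are i.i.d.\ with $w_j\sim\mathcal N(0,I_n)$. The label $y_j$ is drawn from a fixed channel given the index $s_j=\ip{w_j}{x^*}$, and $\E[s_j|y_j]=0$.
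\end{assumption}

We write $(s,y)$ both for a generic pair and for the vectors of all indices and labels. Define
\[
\mathcal I=\E\big(\E[s^2|y]-1\big)^2 .
\]

\begin{assumption}[Clipped derivative]\label{as:psi}
The function $\psi$ is measurable and $|\psi|\le1$. Each $\psi(\cdot,y)$ has at most $J$ breakpoints. Between them it is a polynomial of degree at most $J$ with slope in $[-1,1]$. The breakpoints and coefficients are measurable in $y$.
\end{assumption}

Let $G$ be standard normal and independent of $(s,y)$, and put
\[
U_z=zs+\sqrt{1-z^2}\,G,\qquad h(z)=-\E\big[\psi(U_z,y)(s-zU_z)\big].
\]
Under the population gradient flow on $\Omega$, the overlap obeys $\dot z=h(z)$.

\begin{assumption}[Population drift]\label{as:drift}
There are $z_*\in(0,1)$, $\gamma,b\in(0,1]$ and $\kappa\ge1$ such that $h(0)=0$ and, for $|z|\le z_*$,
\[
\gamma z^2\le zh(z)\le\kappa\gamma z^2,\qquad \|\psi(U_z,y)\|_2\ge b .
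\]
\end{assumption}

\begin{remark}
Assumption~\ref{as:net} follows from the usual conditions of positive self-weights, nonzero weights bounded below, and bounded intercommunication intervals in a strongly connected graph \cite{no}. Assumption~\ref{as:data} holds for every even channel and requires no moment of $y$. Assumption~\ref{as:drift} is the case of information exponent two in \cite{bgj}. It says nothing about the empirical landscape.
\end{remark}

\section{ALGORITHM DESIGN}

\subsection{Algorithm}
All agents start from one point $x_0$, uniform on $\Omega$ and independent of the data. Let $\omega_{j,k}$ be independent Bernoulli$(p)$ variables. Agent $i$ performs
\begin{equation}\label{eq:alg}
x_{i,k+1}=\mathcal P_\Omega[v_{i,k}-\alpha_kg_{i,k}],\qquad v_{i,k}=\sum_{l}a_{i,l}(k)x_{l,k},\qquad g_{i,k}=\frac{W^\top\phi_{i,k}}{pm}.
\end{equation}
Here $\phi_{i,k}\in\R^M$ vanishes outside $\mathcal J_i$ and has entries $\omega_{j,k}\psi_{j,k}$ on $\mathcal J_i$, where $\psi_{j,k}=\psi(\ip{w_j}{v_{i,k}},y_j)$. This is the update of \cite{hu} with two changes: the constraint set is the sphere, and clipping acts on the scalar factor of each sample rather than on the minibatch average.

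Given $0<\alpha\le\theta\le1$ and $L\ge1$, we set
\begin{equation}\label{eq:par}
p=\frac{\alpha}{\theta L},\qquad T=\Big\lceil\frac{2\log n}{\alpha\gamma}\Big\rceil,\qquad \alpha_k=\alpha\quad(k\le T).
\end{equation}
Thus $\theta$ measures the sampling noise per unit time, and stays fixed when $\alpha$ is decreased to suit the network. Let $\bar x_k$ and $\bar g_k$ be the averages over agents, $\hat x_k=\mathcal P_\Omega[\bar x_k]$, and $z_k=\ip{\hat x_k}{x^*}$.

\subsection{Some Technical Lemmas}
The restriction $W_\perp$ of $W$ to the orthogonal complement of $x^*$ is independent of $(s,y)$. An \emph{exploration} builds orthonormal vectors $q_0,q_1,\dots\perp x^*$ and vectors $f_0,f_1,\ldots\in\R^M$. Let $P_r$ be the projector onto $\mathcal U_r=\spn(f_0,\dots,f_r)$. Step $r$ is of one of two kinds.
\begin{itemize}
\item At a \emph{probe}, a unit vector $f_r\perp\mathcal U_{r-1}$ is chosen. Then $\chi_rq_r$, with $\chi_r>0$, is the component of $W_\perp^\top f_r$ orthogonal to $q_0,\dots,q_{r-1}$.
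\item At a \emph{free step}, $q_r$ and a number $\zeta_r$ are chosen, and $f_r=0$.
\end{itemize}
In both cases $Wq_r$ is then revealed. The choices may depend on $x^*,s,y$, on independent randomness, and on everything revealed earlier.

\begin{lemma}\label{lem:gauss}
For an exploration of $o(n)$ steps there are standard Gaussian vectors $\xi_r\in\R^M$, each independent of everything determined before $Wq_r$ is revealed, such that
\begin{equation}\label{eq:right}
Wq_r=\chi_rf_r+(I-P_r)\xi_r .
\end{equation}
At a probe, given the past, $\chi_rq_r$ is standard Gaussian in the orthogonal complement of $x^*,q_0,\dots,q_{r-1}$. Define
\[
R_r=s-\sum_{l\le r}\zeta_l\xi_l,\qquad \zeta_r=\frac{\ip{R_{r-1}}{f_r}}{\chi_r}\ \text{ at a probe},\qquad \tilde q_r=q_r+\zeta_rx^*,
\]
and $\mathcal V_r=\spn(\tilde q_0,\dots,\tilde q_r)$. Then at a probe
\begin{equation}\label{eq:left}
W^\top f_r=\chi_r\tilde q_r+\sum_{l<r}\ip{\xi_l}{f_r}\tilde q_l\in\mathcal V_r .
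\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:gauss}.\end{proof}

Below, $\Gamma$ denotes constants that depend only on $N$ and $B$. The phrase ``$\alpha$ is small'' allows a threshold that depends on all the other fixed parameters.

\begin{lemma}\label{lem:cons}
Let Assumptions~\ref{as:net}--\ref{as:psi} hold, let $\alpha$ be small, and let $\alpha_k\le\alpha$ be nonincreasing with $\alpha_{k+B}\ge2\alpha_k/3$. Then w.h.p., for all $i$ and all $k\le e^{\sqrt n}$,
\[
\|\bar g_k\|^2\le\frac{25\theta}{\alpha},\qquad \|x_{i,k}-\hat x_k\|\le\frac{\Gamma\alpha_k}{\sqrt\alpha},\qquad \hat x_{k+1}=\mathcal P_\Omega[\hat x_k-\alpha_k\bar g_k+e_k],
\]
where $\|e_k\|\le\Gamma\alpha_k^2/\sqrt\alpha$ and $e_k\in\spn\{x_{l,k},g_{l,k}:l\le N\}$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:cons}.\end{proof}

We attach an exploration to \eqref{eq:alg}. Step $0$ is free, with $\tilde q_0$ a positive multiple of $x_0$. Step $Nk+i$ probes the normalized component of $\phi_{i,k}$ orthogonal to $\mathcal U_{Nk+i-1}$. If that component is zero, the step is free with $\zeta_r=0$. By \eqref{eq:left}, $\mathcal V_{Nk}$ contains all iterates up to round $k$ and all earlier subgradients. Put
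\[
Z_k=\min\{1,\|(\zeta_0,\dots,\zeta_{Nk})\|\}.
\]
Then $|\ip{v}{x^*}|\le Z_k\|v\|$ for all $v\in\mathcal V_{Nk}$. Set $\varepsilon=4L^{-1/2}$ if $\psi$ is continuous in $u$. Otherwise set $\varepsilon=C'L^{-1/6}$, with $C'\ge4$ large enough in terms of $J$ and $z_*$.

The next lemma is the main estimate. The error caused by data reuse is $\varepsilon Z_k$. Uniform concentration of the subgradient would give an error of constant order, which is useless when $z_k$ is of order $n^{-1/2}$.

\begin{lemma}\label{lem:rec}
Let Assumptions~\ref{as:net}--\ref{as:drift} hold, with $\varepsilon\le b/2$, $p\le\alpha\gamma/16$ and $\alpha$ small. Let $x_0\in\Omega$ be any start independent of the data and the sampling. Then w.h.p., for all $k<T$ with $|z_k|\le z_*$,
\begin{align}
|z_{k+1}-z_k-\alpha h(z_k)|&\le C_b\,\alpha\big((\varepsilon+\theta)|z_k|+\varepsilon Z_{k+1}+\eta_k\big),\label{eq:R1}\\
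Z_{k+1}^2&\le Z_k^2+C_b\frac{\alpha}{\theta}\big(h(z_k)^2+\varepsilon^2Z_k^2+\eta_k^2\big).\label{eq:R2}
\end{align}
Here $C_b\ge1$ depends only on $b$, and $\eta_k=\Theta_n(k+2)^Ce^{pk}/\sqrt n$ for a constant $C$ and a random $\Theta_n\ge0$ whose mean is bounded uniformly in $n$ and $x_0$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:rec}.\end{proof}

The initial overlap need not exceed $\eta_k$. The last lemma is used to show that the overlap overtakes this error.

\begin{lemma}\label{lem:lin}
In the setting of Lemma~\ref{lem:rec}, suppose that $\sqrt n\,\zeta_0$ is tight. For each fixed $k$,
\[
\sqrt n\,z_k=\Pi_k\sqrt n\,\zeta_0+S_{k,n}+o_P(1),
\]
where $\Pi_k$ is a constant and $S_{k,n}$ is tight and independent of $\zeta_0$. Neither $\Pi_k$ nor the law of $S_{k,n}$ depends on the choice of $x_0$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:lin}.\end{proof}

\subsection{Convergence Analysis and Main Results}

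\begin{theorem}\label{th:upper}
Under Assumptions~\ref{as:net}--\ref{as:drift}, there are $\theta$ and $L_0$, depending only on $\gamma,\kappa,b,z_*,J$, with the following property. For every $N$, $B$ and $L\ge L_0$, and every small $\alpha$, the method \eqref{eq:alg}--\eqref{eq:par} satisfies w.h.p.
\[
\min_i|\ip{x_{i,T}}{x^*}|\ge z_*-\alpha^{1/3}.
\]
One can take $\theta=c\gamma$ and, if $\psi$ is continuous in $u$, $L_0=C/\gamma^2$. Here $c\le1$ and $C$ depend only on $\kappa,b,z_*$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:upper}.\end{proof}

\begin{remark}
The network affects the admissible $\alpha$, and hence the constant in $T=O(\log n)$. It does not affect the sample size or the total number of sample subgradients. Each agent evaluates about $pmT=O(n\log n/(N\gamma^2))$ of them, which is a linear speedup in $N$.
\end{remark}

A round of \eqref{eq:alg} can be simulated with $2N$ products of the form $Wv$ or $W^\top\phi$. Momentum, gradient tracking and other clipping rules do not change this. The next theorem therefore applies to all such methods, with any loss.

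\begin{theorem}\label{th:lower}
Let Assumption~\ref{as:data} hold with $x^*$ uniform on $\Omega$, and let $L\mathcal I<1$. Consider any randomized algorithm that knows the channel and all labels, and accesses $W$ only through $o(n/\log n)$ adaptively chosen exact products $Wv$ and $W^\top\phi$. Its output $x\in\Omega$ satisfies $\ip{x}{x^*}\to0$ in probability.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:lower}.\end{proof}

\begin{remark}
The number $1/\mathcal I$ is the spectral threshold of \cite{mm}. Above it, for the channels treated there, an isolated top eigenvector of a matrix $W^\top DW$, with $D$ diagonal and computed from the labels, has positive overlap. The shifted power method approximates it with $O(\log n)$ products. For those channels the threshold in Theorem~\ref{th:lower} is therefore exact.
\end{remark}

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:net} and \ref{as:data} hold, and fix $z_*\in(0,1)$.

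(i) If $\mathcal I>0$, some $\psi$ continuous in $u$ satisfies Assumptions~\ref{as:psi} and \ref{as:drift}, so Theorem~\ref{th:upper} applies. If $\mathcal I=0$, every algorithm of Theorem~\ref{th:lower} has vanishing overlap for every fixed $L$.

(ii) Let $\mathcal I>0$, and replace each label with probability $\nu<1$ by an independent copy. Then Theorem~\ref{th:upper} holds for this $\psi$ with $\gamma$ proportional to $1-\nu$ and $L_0=C/(1-\nu)^2$, where $C$ is independent of $\nu$. Every algorithm of Theorem~\ref{th:lower} has vanishing overlap if $L<1/((1-\nu)^2\mathcal I)$. Hence the order $\gamma^{-2}$ cannot be improved.
\end{corollary}
\begin{proof}See Appendix~\ref{ap:cor}.\end{proof}

In the terminology of \cite{dplb}, the case $\mathcal I>0$ is that of generative exponent two.

\section{APPLICATION TO PHASE RETRIEVAL}

We return to the problem in the experiment of \cite{hu}. With probability $1-\nu>0$, let $y=s^2+\mathsf e$. Otherwise let $y$ be an outlier. The noise $\mathsf e$, the outlier, the choice between the two cases and the vector $w$ are independent. The laws of the noise and the outlier are arbitrary. For a fixed $\tau\ge1$, clipping the subgradient of $|u^2-y|/(2\tau)$ gives
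\[
\psi(u,y)=\clip(u/\tau)\sign(u^2-y).
\]

\begin{theorem}\label{th:pr}
(i) Assumptions~\ref{as:data}--\ref{as:drift} hold for every $z_*\in(0,1)$.

(ii) Let $\mathsf e=0$ and let Assumption~\ref{as:net} hold. There are $\gamma,\theta,L_0,c>0$, depending only on $\nu$ and $\tau$, with the following property. Let $L\ge L_0$, let $\alpha$ be small, and continue \eqref{eq:par} with $\alpha_k=\alpha(1-c\alpha)^{k-T}$ for $k\ge T$. Then w.h.p., for one choice of sign,
\[
\max_i\|x_{i,k}\mp x^*\|\le(1-c\alpha)^{k-T}\qquad\text{for all }T\le k\le e^{\sqrt n}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{ap:pr}.\end{proof}

The final phase uses the known mechanism of geometric step decay under sharpness \cite{ddc,cgs}. Theorem~\ref{th:upper} replaces the spectral initialization that this mechanism otherwise needs.

\section{CONCLUSION}

For Gaussian single-index models with $\E[s|y]=0$, the number $\mathcal I$ decides whether first-order methods can learn from linearly many samples. If $\mathcal I>0$, clipped distributed SGD with a suitable loss does so from a random start in $O(\log n)$ rounds. If $L\mathcal I<1$, no method does so with $o(n/\log n)$ products. The results are asymptotic in $n$ for a fixed network and use the known norm of the signal. We have not optimized $L_0$. Whether the ratio $L=3$ used in \cite{hu} suffices, and whether clipping the minibatch average works equally well, remain open.

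\appendix
\section*{APPENDIX}

\section{Proof of Lemma~\ref{lem:gauss}}\label{ap:gauss}
We use induction. Given the past before step $r$, the restriction of $W$ to the complement of $x^*,q_0,\dots,q_{r-1}$ is distributed as $(I-P_{r-1})\widetilde W$, with $\widetilde W$ standard Gaussian. At a probe, its row in direction $f_r$ is the standard Gaussian vector $\chi_rq_r$, independent of the other rows. This row vanishes on $q_r^\perp$, and the other rows form $(I-P_r)\widetilde W$. At either kind of step, the column of the latter matrix in direction $q_r$ is standard Gaussian in $\mathcal U_r^\perp$ and independent of the other columns. Adding an independent standard Gaussian vector in $\mathcal U_r$ defines $\xi_r$. This proves \eqref{eq:right} and continues the induction.

The coordinates of $W^\top f_r$ are $\ip{s}{f_r}$ along $x^*$, $\ip{Wq_l}{f_r}=\ip{\xi_l}{f_r}$ along $q_l$ for $l<r$, and $\chi_r$ along $q_r$. By the definition of $\zeta_r$, this is \eqref{eq:left}.

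\section{Proof of Lemma~\ref{lem:cons}}\label{ap:cons}
The following hold w.h.p.\ for all $k\le e^{\sqrt n}$. We have $\|W\|\le3\sqrt M$. Each minibatch has at most $2pm$ rows. Each minibatch, and the union of the minibatches of one round, forms a matrix of norm at most $\sqrt{\text{(number of rows)}}+2\sqrt n$. Hence $\|\bar g_k\|\le5\sqrt{\theta/\alpha}$ and $\|g_{i,k}\|\le g:=5\sqrt{N/\alpha}$. By Hoeffding's inequality, we may also assume that
\begin{equation}\label{eq:hoef}
\Big|\sum_j(\omega_{j,k}-p)\psi_{j,k}X_j\Big|\le n^{1/3}\|X\|
\end{equation}
for any bounded number of vectors $X$ per round that are determined before $\omega_{\cdot,k}$ is drawn. In particular, $|\ip{v_{i,k}}{g_{i,k}}|\le3\sqrt N+1$.

Let $D_k=\max_{i,l}\|x_{i,k}-x_{l,k}\|$, so $D_0=0$. Any convex combination $v$ of the $x_{l,k}$ satisfies $0\le1-\|v\|\le1-\|v\|^2\le D_k^2$. Thus $\|x_{i,k+1}-v_{i,k}\|\le2\alpha_kg+D_k^2$. By Assumption~\ref{as:net}, $B$ rounds of averaging halve diameters, so
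\[
D_{k+1}\le2\sum_{t\le k}2^{-\lfloor(k-t)/B\rfloor}(2\alpha_tg+D_t^2).
\]
Also $\sum_{t\le k}2^{-\lfloor(k-t)/B\rfloor}\alpha_t\le6B\alpha_{k+1}$. If $(36B)^2\alpha g\le1$, induction gives $D_k\le36B\alpha_kg$. This proves the consensus bound.

It follows that $\rho_i=\|v_{i,k}-\alpha_kg_{i,k}\|^{-1}$ and $\|\bar x_k\|$ are within $\Gamma\alpha_k$ of one. With $\bar\rho$ the mean of the $\rho_i$, double stochasticity gives
\[
\bar x_{k+1}=\bar\rho(\bar x_k-\alpha_k\bar g_k)+\frac1N\sum_i(\rho_i-\bar\rho)(v_{i,k}-\bar x_k-\alpha_kg_{i,k}).
\]
Dividing by $\bar\rho\|\bar x_k\|$ proves the last claim.

\section{Proof of Lemma~\ref{lem:rec}}\label{ap:rec}
All estimates below hold w.h.p., simultaneously for the rounds in question.

\emph{Step 1: a model for one row.} By Lemma~\ref{lem:gauss}, a vector $v=\sum_{r\le Nk}c_r\tilde q_r$ satisfies $\ip{v}{x^*}=\ip{c}{\zeta}$ and
\[
Wv=\sum_rc_r(\xi_r+\zeta_rs)+Hc,\qquad Hc:=\sum_rc_r(\chi_rf_r-P_r\xi_r)\in\mathcal U_{Nk}.
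\]
Since $\E\|P_r\xi_r\|^2\le r+1$, $\chi_r^2=(1+o(1))n$ and $r=O(\log n)$, we have $\|Hc\|\le2\sqrt n\|c\|$. The space $\mathcal U_{Nk}$ is spanned by the $\phi_{i,t}$ with $t<k$. Hence, for $j\in\mathcal J_i$, the numbers $\ip{w_j}{v_{i,t}}$ are obtained by applying the recursion
\begin{equation}\label{eq:row}
u_t=\ip{c_{i,t}}{\xi+\zeta s}+\sum_{t'<t}\beta_{i,t,t'}\,\omega_{t'}\psi(u_{t'},y)
\end{equation}
to the row $(s_j,y_j,(\xi_{r,j})_r,(\omega_{j,t})_t)$. The rows are i.i.d., and $\xi$, $\omega$ and $(s,y)$ are independent. The coefficients are random but do not depend on $j$.

In this appendix and the next, expectations and $L^2$ norms of row functions refer to a fresh row, with the coefficients frozen at their realized values. In round $k$, write $\zeta=(\zeta_0,\dots,\zeta_{Nk})$ and let $\hat c$ be the coordinate vector of $\hat x_k$. Put
\[
\Psi_i=\psi(u_k,y),\qquad U=\ip{\hat c}{\xi+\zeta s},\qquad \Psi=\psi(U,y).
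\]
Jointly with $(s,y)$, the variable $U$ has the law of $U_{z_k}$.

Let $\mathcal C_k$ consist of the products of one of $1,s,\xi_0,\dots,\xi_{Nk}$ with at most four factors. Each factor is $\omega_t$, or $\psi(u_t,y)$, or the indicator that $u_t$ is within a given distance of a breakpoint. Here $t\le k$, and each factor may use arbitrary real coefficients in \eqref{eq:row}. Regard the breakpoints of $\psi(\cdot,y)$, its values there and its polynomial coefficients as further coordinates of the row. Lemma~\ref{lem:vc} then applies with $d$, $t$ and $\|F\|_2$ polynomial in $k$. Summing its bounds over $i$ and $k$ with polynomial weights gives
\begin{equation}\label{eq:ul}
\sup_{f\in\mathcal C_k}|\E_mf-\E f|\le\Theta_n(k+2)^C/\sqrt n
\end{equation}
for every agent and every $k\le T$, with $\E\Theta_n$ bounded. No bound on the coefficients $\beta$ is needed, because $|\psi|\le1$. We absorb fixed factors such as $1/p$ into $\Theta_n$, and powers of $k$ into $(k+2)^C$. Note that $e^{pT}\le2n^{1/8}$, so $\eta_k\le n^{-1/3}$.

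\emph{Step 2: $\Psi_i$ is close to $\Psi$ on average.} By Lemma~\ref{lem:cons} and the bound on $H\hat c$, the arguments of $\Psi_i$ and $\Psi$ differ by at most $3L^{-1/2}$ in root mean square over all $M$ rows. If $\psi$ is continuous, it is 1-Lipschitz. In general, for $t>0$,
\begin{equation}\label{eq:mod}
|\psi(u,y)-\psi(u',y)|\le(1+2/t)|u-u'|+2\cdot\mathbf 1\{u'\text{ is within }t\text{ of a breakpoint}\}.
\end{equation}
Given $(s,y)$, the density of $U$ is at most $(1-z_*^2)^{-1/2}$. Taking $t=L^{-1/3}$ and using \eqref{eq:ul}, we obtain in both cases
\begin{equation}\label{eq:close}
\frac1N\sum_i\|\Psi_i-\Psi\|_2^2\le\varepsilon^2 .
\end{equation}
On the event $\omega_0=\dots=\omega_{k-1}=0$, the sum in \eqref{eq:row} vanishes. The remaining linear form is within $\|v_{i,k}-\hat x_k\|$ of $U$ in $L^2$. So for small $\alpha$,
\begin{equation}\label{eq:nondeg}
\|\Psi_i\|_2\ge(1-p)^{k/2}(b-\varepsilon)\ge be^{-pk}/2 .
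\end{equation}

\emph{Step 3: correlation with the index.} Let $F$ be a bounded function of $(\xi+\zeta s,y,\omega)$, and put $\Lambda=\exp(-s\ip{\zeta}{\xi}-s^2\|\zeta\|^2/2)$. A Gaussian shift gives $\E[sF\Lambda]=\E[sF(\xi,y,\omega)]$, which is zero because $\E[s|y]=0$. Therefore
\begin{equation}\label{eq:cm}
\E[sF]=\E[s(1-\Lambda)F].
\end{equation}
If $\|\zeta\|\le1/3$, then $\|s(1-\Lambda)\|_2^2=(1-2\|\zeta\|^2)^{-3/2}-1\le9\|\zeta\|^2$. Otherwise we use $|\E[sF]|\le\|F\|_2$. In all cases,
\begin{equation}\label{eq:key}
|\E[sF]|\le3Z_k\|F\|_2 .
\end{equation}

\emph{Step 4: proof of \eqref{eq:R1}.} Apply \eqref{eq:key} to $\Psi_i-\Psi$. With \eqref{eq:ul} and \eqref{eq:close}, this gives
\[
\ip{\bar g_k}{x^*}=\E[s\Psi]+O(\varepsilon Z_k+\eta_k).
\]
By \eqref{eq:hoef} with $X=W\hat x_k$ and Step 2, $\ip{\bar g_k}{\hat x_k}=\E[U\Psi]+O(\varepsilon)$. For small $\alpha$, Lemma~\ref{lem:cons} gives $\|e_k\|\le\alpha\varepsilon$ and $|\ip{e_k}{x^*}|\le\alpha\varepsilon Z_{k+1}$. Hence
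\[
z_{k+1}=\big(1+\alpha\E[U\Psi]+O(\alpha(\varepsilon+\theta))\big)\big(z_k-\alpha\E[s\Psi]+O(\alpha\varepsilon Z_{k+1}+\alpha\eta_k)\big).
\]
Now \eqref{eq:R1} follows from $h(z_k)=z_k\E[U\Psi]-\E[s\Psi]$, $|\E[s\Psi]|\le3Z_k$ and $\alpha\le\varepsilon$.

\emph{Step 5: proof of \eqref{eq:R2}.} We may assume $\|\zeta\|<1$. Write $P=P_{Nk}$, $R=R_{Nk}$ and $\phi_i=\phi_{i,k}$. Given the past, $\|(I-P)\phi_i\|$ is a convex 1-Lipschitz function of $\omega_{\cdot,k}$. Its variance is at most one by the convex Poincar\'e inequality. Its second moment is at least $p(1-p)(\sum_{j\in\mathcal J_i}\psi_{j,k}^2-Nk)$. By \eqref{eq:ul}, \eqref{eq:nondeg} and Chebyshev's inequality,
\begin{equation}\label{eq:den}
\|(I-P)\phi_i\|\ge\tfrac12\sqrt{pm}\,\|\Psi_i\|_2 ,
\end{equation}
and the right side is at least of order $n^{3/8}$. Different agents have disjoint supports, so $f_{Nk+i}$ is the normalization of $(I-P)\phi_i$.

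The vector $x^*-\sum_{r\le Nk}\zeta_rq_r$ is orthogonal to $\mathcal V_{Nk}$. By \eqref{eq:left}, its image $R-H\zeta$ under $W$ is orthogonal to $\mathcal U_{Nk}$. Thus $PR=H\zeta$ and
\[
\ip{R}{f_{Nk+i}}=\frac{\ip{R}{\phi_i}-\ip{H\zeta}{\phi_i}}{\|(I-P)\phi_i\|}.
\]
By \eqref{eq:hoef}, \eqref{eq:den} and Cauchy--Schwarz, the squares of the terms containing $H\zeta$ sum over $i$ to at most $Cp\|H\zeta\|^2\le Cn(\alpha/\theta)\varepsilon^2Z_k^2$.

For the other terms, let $R$ also denote the row function $s-\ip{\zeta}{\xi}$. By \eqref{eq:key}, $|\E[RF]|\le4Z_k\|F\|_2$. Put $G=\ip{\hat c}{\xi}/\|\hat c\|$. Since $\ip{\hat c}{\zeta}=z_k$ and $\|\hat c\|^2=1-z_k^2$, we have $z_k^2\le1/2$ and
\[
\E[R\Psi]=\E[s\Psi]-\frac{z_k}{\sqrt{1-z_k^2}}\E[G\Psi]=-\frac{h(z_k)}{1-z_k^2}.
\]
The normalizations of $\Psi_i$ and $\Psi$ are within $2\|\Psi_i-\Psi\|_2/b$ in $L^2$. Therefore \eqref{eq:ul}, \eqref{eq:nondeg} and \eqref{eq:den} give
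\[
\frac{|\ip{R}{\phi_i}|}{\|(I-P)\phi_i\|}\le\frac{C\sqrt{pm}}{b}\big(|h(z_k)|+Z_k\|\Psi_i-\Psi\|_2+\eta_k\big).
\]
Finally, for $r=Nk+i$,
\[
\chi_r\zeta_r=\ip{R}{f_r}-\sum_{Nk<l<r}\zeta_l\ip{\xi_l}{f_r}.
\]
The last inner products are standard normal, because $f_r$ is determined before these $\xi_l$. So they are at most $\log n$ in absolute value, and $\sum_i\zeta_{Nk+i}^2\le(2/n)\sum_i\ip{R}{f_{Nk+i}}^2$. Using \eqref{eq:close} and $pM/n\le2\alpha/\theta$ proves \eqref{eq:R2}.

\section{Proof of Lemma~\ref{lem:lin}}\label{ap:lin}
We prove two claims by induction on $k$.
\begin{itemize}
\item[(a)] The coordinates of the iterates, and the coefficients $c,\beta$ in \eqref{eq:row}, up to round $k$, converge in probability to constants that do not depend on $x_0$.
\item[(b)] For $r\le Nk$, $\sqrt n\zeta_r$ is a constant multiple of $\sqrt n\zeta_0$, plus a tight function of the rows, plus $o_P(1)$. The constant and the function do not depend on $x_0$.
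\end{itemize}
Both are clear for $k=0$. Assume them for $k$. Let $u_t^\infty$ solve \eqref{eq:row} with the limiting coefficients and $\zeta=0$.

Almost surely $u_t^\infty$ is not a breakpoint. Indeed, $u_0^\infty=\xi_0$. For $t\ge1$, let $l$ be the last agent with $a_{i,l}(t)>0$, and let $r=N(t-1)+l$. Among $x_{1,t},\dots,x_{l,t}$, only $x_{l,t}$ has a component along $\tilde q_r$, and its limit is nonzero by \eqref{eq:left} and \eqref{eq:den}. So $\xi_r$ enters $u_t^\infty$ with a nonzero coefficient, and it enters no earlier $u_{t'}^\infty$.

By dominated convergence, $\psi(u_t,y)\to\psi(u_t^\infty,y)$ in $L^2$, in probability. By \eqref{eq:ul}, the Gram matrix of the vectors $\phi_{i,t}/\sqrt m$, $t\le k$, converges. Its limit is nonsingular by \eqref{eq:nondeg} and \eqref{eq:den}. Hence, for $r=Nk+i$, the vector $\sqrt mf_r$ is given on $\mathcal J_i$ by a row function $F_{r,n}$, which is a linear combination of the $\omega_t\psi(u_t,y)$ with convergent coefficients. Call its deterministic limit $F_r$.

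The numbers $\ip{\xi_l}{f_r}/\sqrt m$ converge to $\E[\xi_lF_r]$ for $l\le Nk$, and to zero for $l>Nk$. Also $\chi_r/\sqrt n\to1$ and $\|\sum_r c_r\tilde q_r\|^2=\|c\|^2+\ip{c}{\zeta}^2$. Substitution in \eqref{eq:alg}, \eqref{eq:right} and \eqref{eq:left} proves (a) for $k+1$.

In $L^2$ we have $s(1-\Lambda)=s^2\ip{\zeta}{\xi}+O(\|\zeta\|^2)$. By \eqref{eq:cm} and the Donsker property in Lemma~\ref{lem:vc},
\[
\chi_r\zeta_r=\ip{R_{r-1}}{f_r}=\sqrt m(\E_m-\E)[sF_r]+\sum_{l\le Nk}\sqrt m\,\zeta_l\,\E[(s^2-1)\xi_lF_r]+o_P(1).
\]
This proves (b) for $k+1$. The lemma follows because $z_k=\ip{\hat c}{\zeta}$ and the rows are independent of $x_0$.

\section{Proof of Theorem~\ref{th:upper}}\label{ap:upper}
Set $\theta=\gamma/(4C_b)$ and $K=\max\{4C_b\kappa,2/z_*\}$. Choose $L_0$ so that
\[
\varepsilon\le\min\{b/2,\ \gamma/(16C_bK)\}\qquad\text{for }L\ge L_0 .
\]
For continuous $\psi$ this holds with $L_0=C/\gamma^2$. Since $1/L\le\varepsilon^2/16$, we have $p\le\alpha\gamma/16$, and Lemma~\ref{lem:rec} applies.

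\emph{Growth.} Let $E_k=\bar E(1+\alpha\gamma/4)^k/\sqrt n$. By Markov's inequality, the event that $\eta_k\le\varepsilon E_k$ for all $k$ has probability $1-O(1/\bar E)$, uniformly in $n$. Work on this event, and put $\mu_k=\max\{|z_k|,E_k\}$. We claim that, until $|z_k|$ first exceeds $z_*$,
\begin{equation}\label{eq:cone}
Z_k\le K\mu_k,\qquad\text{and}\qquad |z_k|\ge E_k\ \Longrightarrow\ |z_{k+1}|\ge(1+\alpha\gamma/2)|z_k| .
\end{equation}
Initially $Z_0\le\sqrt2|z_0|$. If $Z_k\le K\mu_k$, then \eqref{eq:R2} gives
\[
Z_{k+1}^2\le K^2\mu_k^2+C_b\frac\alpha\theta(\kappa^2\gamma^2+2\varepsilon^2K^2)\mu_k^2\le(1+\alpha\gamma/2)K^2\mu_k^2 .
\]
If also $|z_k|\ge E_k$, the right side of \eqref{eq:R1} is at most $C_b\alpha(\theta+4\varepsilon K)|z_k|\le\alpha\gamma|z_k|/2$. This proves the implication. In either case $\mu_{k+1}\ge(1+\alpha\gamma/4)\mu_k$, so $Z_{k+1}\le K\mu_{k+1}$. This proves \eqref{eq:cone}.

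\emph{Overtaking the error.} Fix $k$. First take a deterministic start with $\sqrt n\zeta_0=t\ge2\bar E$, where $\bar E$ is a large constant. By \eqref{eq:cone} and Lemma~\ref{lem:lin}, for large $n$,
\[
|\Pi_kt+S_{k,n}|\ge(1+\alpha\gamma/2)^kt-1
\]
with probability at least $2/3$. Since $S_{k,n}$ is tight and its law does not depend on $t$, letting $t\to\infty$ gives $|\Pi_k|\ge(1+\alpha\gamma/2)^k$.

Now take the uniform start and any $\bar E\ge1$. Then $\sqrt{n-1}\,\zeta_0$ has a Student distribution, so $\sqrt n\zeta_0$ is tight and has density at most $1/2$. It is independent of $S_{k,n}$. Hence
\[
\limsup_n\mathbb P(|z_k|<E_k)\le\frac{\bar E(1+\alpha\gamma/4)^k+1}{(1+\alpha\gamma/2)^k}.
\]
Once $|z_k|\ge E_k$, this inequality persists by \eqref{eq:cone}, and the overlap exceeds $z_*$ within $1.5\log n/(\alpha\gamma)$ further rounds. Letting $k\to\infty$ and then $\bar E\to\infty$ shows that w.h.p.\ it does so before round $T$.

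\emph{Staying.} If $z_*/2\le|z_k|\le z_*$, then $Z_{k+1}\le1\le K|z_k|$ and $\eta_k=o(1)$, so \eqref{eq:R1} gives $|z_{k+1}|\ge|z_k|$. By Lemma~\ref{lem:cons}, one round changes $z_k$ by at most $\Gamma\sqrt\alpha$. Thus $|z_T|\ge z_*-\Gamma\sqrt\alpha$. The consensus bound completes the proof for small $\alpha$.

\section{Proof of Theorem~\ref{th:lower}}\label{ap:lower}
Fix $\lambda>0$ with $\sqrt{L\mathcal I}\le1-6\lambda$. We show that the overlap is w.h.p.\ at most $\delta$, for every small fixed $\delta>0$.

Condition on the internal randomness of the algorithm, and count its output as a last query. We turn the queries into an exploration. A query $W^\top\phi$ with $\phi\notin\mathcal U_{r-1}$ is a probe along the new component of $\phi$. A query $Wv$ with $v\notin\mathcal V_{r-1}$ is a free step with $v\in\mathcal V_{r-1}+(0,\infty)\tilde q_r$. This is possible almost surely, by the uniformity shown in Step 2. After step $r$ we give the algorithm $W$ on $\mathcal V_r$ and $W^\top$ on $\mathcal U_r$, which answers its query. There are at most $Q=o(n/\log n)$ steps. It suffices to show that w.h.p.\ $\sum_l\zeta_l^2$ never exceeds $\delta^2$.

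\emph{Step 1: crossing forces a large projection.} Suppose that the sum first exceeds $\delta^2$ at step $r+1$. We have
\[
\|P_{l+1}R_l\|^2=\|P_lR_l\|^2+\ip{R_l}{f_{l+1}}^2,\qquad
\|P_lR_l\|^2\ge\|P_lR_{l-1}\|^2-2\zeta_l\ip{P_lR_{l-1}}{\xi_l}.
\]
Summing gives
\[
\|P_{r+1}R_r\|^2\ge\sum_{\text{probes }l\le r+1}\chi_l^2\zeta_l^2-2\sum_{l\le r}\zeta_l\ip{P_lR_{l-1}}{\xi_l}.
\]
Since $\zeta_l$ is known before $\xi_l$, both $R_l$ and the last sum, stopped before the crossing, are martingales. Doob's inequality gives $\E\max_{l\le r}\|R_l\|^2=O(n)$, so the last sum is $O_P(\sqrt n)$. W.h.p.\ all $\chi_l^2$ equal $(1+o(1))n$. Step 2 shows that the free steps contribute $o_P(1)$ to $\sum_{l\le r+1}\zeta_l^2$. Thus, outside an event of probability $o(1)$, a crossing implies
\begin{equation}\label{eq:cross}
\|P_{r+1}R_r\|\ge(1-o(1))\delta\sqrt n .
\end{equation}

\emph{Step 2: what the algorithm sees.} Put $x_l^\circ=x^*-\sum_{t\le l}\zeta_tq_t$ and $\sigma_l=1/\|x_l^\circ\|$. The component of $x^*$ orthogonal to $\mathcal V_l$ is $\sigma_l^2x_l^\circ$. The Gram--Schmidt basis of the $\tilde q_l$, and its overlaps with the signal, are therefore
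\[
\hat q_l=\frac{\sigma_l}{\sigma_{l-1}}q_l+a_lx_{l-1}^\circ,\qquad a_l=\ip{\hat q_l}{x^*}=\sigma_{l-1}\sigma_l\zeta_l,\qquad \sigma_l^2=1-\sum_{t\le l}a_t^2 .
\]
Define
\begin{equation}\label{eq:hatxi}
\hat\xi_l=a_lR_{l-1}+\frac{\sigma_l}{\sigma_{l-1}}\xi_l,\qquad\text{so that}\qquad \sigma_l^2R_l=s-\sum_{t\le l}a_t\hat\xi_t .
\end{equation}
At a probe, put $\hat\chi_l=\chi_l\sigma_{l-1}/\sigma_l$. Then
\[
\hat\chi_l^2=\chi_l^2+\sigma_{l-1}^2\ip{R_{l-1}}{f_l}^2,\qquad a_l=\sigma_{l-1}^2\ip{R_{l-1}}{f_l}/\hat\chi_l .
\]
By \eqref{eq:right} and \eqref{eq:left}, $W\hat q_l=\hat\chi_lf_l+(I-P_l)\hat\xi_l$ and $W^\top f_l=\sum_{t\le l}\ip{W\hat q_t}{f_l}\hat q_t$. So all that the algorithm sees is a function of $y$ and the $\hat q_l,\hat\chi_l,\hat\xi_l$.

Let the \emph{record} consist of these variables, of $s$, and of the $a_l$ at free steps. It determines all $a_l$ and $R_l$. We claim that, given the record up to step $l$, the vector $\sigma_lx_l^\circ$ is uniform on the unit sphere of $\mathcal V_l^\perp$. This holds initially because $x^*$ is independent of $(s,y)$. Assume it for $l-1$.
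\begin{itemize}
\item At a probe, $(\sigma_{l-1}x^\circ_{l-1},q_l)$ is a uniform orthonormal pair in $\mathcal V_{l-1}^\perp$, independent of $\chi_l$. So is its rotation $(\sigma_lx_l^\circ,\hat q_l)$. Hence $\hat q_l$ is uniform and independent of $\hat\chi_l^2$. The latter is a shifted chi-square variable, with density at most one.
\item At a free step, $\hat q_l$ is chosen by the algorithm, and $t_l=a_l/\sigma_{l-1}$ is one coordinate of a uniform unit vector in dimension $n-l$. Its density is at most $\sqrt n$. Moreover $\zeta_l^2=t_l^2/(\sigma_{l-1}^2(1-t_l^2))$ and $\sum t_l^2=O_P(Q/n)$, as needed in Step 1.
\end{itemize}
In both cases, $\hat\xi_l$ then has the law $\mathcal N(a_lR_{l-1},\sigma_l^2\sigma_{l-1}^{-2}I)$, which depends only on the record. The claim follows for $l$.

\emph{Step 3: freezing the overlaps.} Define a reference law $\mathbb Q_0$ for the record up to step $r$. The pair $(s,y)$ keeps its law, and the $\hat\xi_l$ are independent standard Gaussian vectors. At probes, $\hat q_l$ is uniform as before and $\hat\chi_l^2$ is uniform on $[0,n^2]$. At free steps, $a_l$ is uniform on $[-1,1]$. For $a\in\R^{r+1}$ with $\|a\|\le\delta$, put $\sigma^2=1-\|a\|^2$ and
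\[
\rho=\frac{s-\sum_la_l\hat\xi_l}{\sigma},\qquad \Lambda_a=\prod_{j=1}^M\frac{\varphi(\rho_j)}{\sigma\varphi(s_j)} .
\]
For fixed $a$, the measure $\mathbb Q_a=\Lambda_a\mathbb Q_0$ is a probability law. Under it, $\rho$ and the $\hat\xi_l$ are independent standard Gaussian vectors, $s=\sum_la_l\hat\xi_l+\sigma\rho$, and $y$ is drawn from the channel. The projector $P_{r+1}$ is a function of $y$, the $\hat\xi_l$ and independent randomness.

By Gaussian regression, the law of $\hat\xi_l$ given $s,\hat\xi_0,\dots,\hat\xi_{l-1}$ under $\mathbb Q_a$ is the normal law found in Step 2. So the product of those normal densities, relative to the standard ones, is $\Lambda_a$. Before the crossing we have $\|a\|\le\delta$, and w.h.p.\ all of $\hat\chi_l$, $\|s\|$ and $\|\hat\xi_l\|$ are at most $n$. On this set, the true law of the record has density at most $n^{2Q}\Lambda_a$ with respect to $\mathbb Q_0$, where $a$ is now the vector determined by the record.

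Round the coordinates of $a$ toward zero on a grid of mesh $n^{-5}$. On the same set, this changes $\log\Lambda_a$ and $\rho$ by $o(1)$. There are $e^{O(Q\log n)}=e^{o(n)}$ choices of $r$ and of the grid point. By \eqref{eq:cross} and \eqref{eq:hatxi}, for small $\delta$,
\begin{equation}\label{eq:union}
\mathbb P(\text{crossing})\le o(1)+e^{o(n)}\max_{r}\sup_{\|a\|\le\delta}\mathbb Q_a\big(\|P_{r+1}\rho\|\ge(1-\lambda)\delta\sqrt n\big).
\end{equation}

\emph{Step 4: the bound for fixed $a$.} Consider one row, and write $\sum_la_l\hat\xi_l=tG$ with $t=\|a\|$. Under $\mathbb Q_0$, the variable $G$ is standard normal and independent of $(s,y)$. For small $t$, the factor $\Lambda$ of this row satisfies $\Lambda=1+tsG+O(t^2)$ in $L^8$ and $1/\Lambda=1+O(t)$ in $L^2$. Since $\E[s|y]=0$,
\[
\E_0[(s-tG)\Lambda\,|\,y,G]=t(\E[s^2|y]-1)G+O(t^2)\quad\text{in }L^4 .
\]
Bayes' rule and the inequality $1/\E_0[\Lambda|y,G]\le\E_0[1/\Lambda\,|\,y,G]$ give
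\[
\E_a\big(\E_a[\rho\,|\,y,\hat\xi]\big)^2=\frac1{\sigma^2}\E_0\frac{\big(\E_0[(s-tG)\Lambda\,|\,y,G]\big)^2}{\E_0[\Lambda\,|\,y,G]}\le\mathcal I\delta^2+C\delta^3 .
\]
Take $\delta$ so small that $\sqrt{L(\mathcal I+C\delta)}\le1-5\lambda$. Then take $A$ with $\sqrt L\,\|\rho_j\mathbf 1\{|\rho_j|>A\}\|_2\le\lambda\delta/2$. Split $\rho=\rho'+\rho''+\rho'''$, where
\[
\rho_j'=\rho_j\mathbf 1\{|\rho_j|>A\},\qquad \rho_j''=\E_a[\rho_j-\rho_j'\,|\,y_j,\hat\xi_{\cdot,j}].
\]
By Bernstein's inequality, $\|\rho'\|\le\lambda\delta\sqrt n$ and $\|\rho''\|\le(1-4\lambda)\delta\sqrt n$ with probability at least $1-e^{-cn}$, where $c>0$ does not depend on $a$ or $r$.

Given $y$, the $\hat\xi_l$ and the independent randomness, the projector $P_{r+1}$ is fixed. The entries of $\rho'''$ are then independent, centered and bounded by $2A$. Apply Hoeffding's inequality on a $\frac12$-net of the unit sphere of $\mathcal U_{r+1}$, which has at most $5^Q$ points. This gives $\|P_{r+1}\rho'''\|\le\lambda\delta\sqrt n$ with probability at least $1-e^{-cn}$. On these events $\|P_{r+1}\rho\|\le(1-2\lambda)\delta\sqrt n$. So the right side of \eqref{eq:union} tends to zero.

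\section{Proof of Corollary~\ref{cor}}\label{ap:cor}
(i) Let $t(y)=1$ if $\E[s^2|y]\ge1$, and $t(y)=-1$ otherwise. Take $\psi(u,y)=-t(y)\clip(u/\tau)$ with $\tau\ge1$. Assumption~\ref{as:psi} holds, $\|\psi(U_z,y)\|_2$ is a positive constant, and $h(0)=0$. As $\tau\to\infty$,
\[
\tau h(z)\to\E[t(y)U_z(s-zU_z)]=z(1-z^2)\,\E\big|\E[s^2|y]-1\big| .
\]
The convergence holds in $C^1[-z_*,z_*]$, as one sees by differentiating the joint Gaussian density of $(s,U_z)$. If $\mathcal I>0$, Assumption~\ref{as:drift} follows for large $\tau$. If $\mathcal I=0$, Theorem~\ref{th:lower} applies for every $L$.

(ii) The variable $s-zU_z$ is centered and independent of $U_z$. So independent labels contribute nothing to $h$, and contamination multiplies $h$ by $1-\nu$. It leaves $\kappa$ and $b$ unchanged. It also preserves the law of $y$ and multiplies $\E[s^2|y]-1$ by $1-\nu$. Apply Theorems~\ref{th:upper} and \ref{th:lower}.

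\section{Proof of Theorem~\ref{th:pr}}\label{ap:pr}
(i) The channel is even, Assumption~\ref{as:psi} holds with $J=4$, and we can take $b=\|\clip(G/\tau)\|_2$. As in Appendix~\ref{ap:cor}, outliers contribute nothing to $h$. Write $U=U_z$, $r=\sqrt{1-z^2}$ and $s=zU+rV$, with $V$ standard normal and independent of $U$. Put $\varrho=\sqrt{\max\{U^2-\mathsf e,0\}}$. For an inlier, $U^2>y$ exactly when $|zU+rV|<\varrho$. Integrating over $V$ gives
\[
h(z)=2(1-\nu)r\,\E\Big[\clip\Big(\frac{|U|}\tau\Big)\Big(\varphi\Big(\frac{\varrho-z|U|}r\Big)-\varphi\Big(\frac{\varrho+z|U|}r\Big)\Big)\Big].
\]
This function is odd, continuously differentiable, and positive on $(0,1)$. Also $h'(0)=4(1-\nu)\E[\clip(|U|/\tau)|U|\varrho\varphi(\varrho)]>0$. Assumption~\ref{as:drift} follows by compactness.

(ii) Let $2c_1=(1-\nu)\sqrt{2/\pi}\,\E|\clip(s/\tau)|$. Fix $\bar d>0$ small in terms of $c_1$, and put
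\[
z_*=1-\bar d^{\,2}/4,\qquad c=c_1/(2\bar d),\qquad \bar d_k=\bar d(1-c\alpha)^{k-T}.
\]
Thus $\alpha_k=\alpha\bar d_k/\bar d$ for $k\ge T$. By decreasing $\gamma$ and increasing $\kappa$, we make $\theta$ a sufficiently small multiple of $c_1\bar d$. After changing the sign of $x^*$ if necessary, Appendix~\ref{ap:upper} gives $d_T\le\bar d$, where $d_k=\|\hat x_k-x^*\|$. We prove $d_k\le\bar d_k$ by induction.

For $v\perp x^*$, define
\[
S(v)=\frac1M\sum_{\text{inliers}}|\clip(s_j/\tau)|\,|\ip{w_j}{v}|+\frac1M\sum_{\text{outliers}}\psi(s_j,y_j)\ip{w_j}{v}.
\]
Condition on $s$, $y$ and the set of outliers. For unit $v$, this is an average of 1-Lipschitz functions of $\ip{w_j}{v}$, with mean $2c_1+o_P(1)$. Symmetrization, contraction and Gaussian concentration bound its deviation by $CL^{-1/2}$, uniformly over unit $v$. So for large $L_0$, w.h.p.\ $S(v)\ge\frac32c_1\|v\|$ for all $v\perp x^*$.

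Suppose $d_k\le\bar d_k$. Let $v=\hat x_k-z_kx^*$, $\Delta=z_k\hat x_k-x^*$, and $u_j=\ip{w_j}{v_{i,k}}$ for $j\in\mathcal J_i$. By Lemma~\ref{lem:cons}, for small $\alpha$, the vectors $u-s$, $Wv$ and $W\Delta$ have root mean square $O(\bar d_k)$ and differ by $O(\bar d\,\bar d_k)$ in root mean square. For an inlier,
\[
\psi_{j,k}(u_j-s_j)=\clip(u_j/\tau)\sign(u_j+s_j)\,|u_j-s_j| .
\]
The factor in front of $|u_j-s_j|$ differs from $|\clip(s_j/\tau)|$ by at most $(1+2/t)|u_j-s_j|+2\cdot\mathbf 1\{|s_j|\le t\}$. For an outlier, \eqref{eq:mod} compares $\psi_{j,k}$ with $\psi(s_j,y_j)$, and $s_j$ is independent of $y_j$. With $t=\bar d^{\,2/3}$, the law of large numbers shows that both errors are $O(\bar d^{\,1/3})$ in root mean square. By Cauchy--Schwarz and \eqref{eq:hoef} with $X=W\Delta$,
\[
\ip{\bar g_k}{\Delta}\ge S(v)-C\bar d^{\,1/3}\bar d_k\ge c_1(d_k-\bar d_k/4).
\]
For a small vector $e$, we have $\ip{\mathcal P_\Omega[\hat x_k-e]}{x^*}=z_k+\ip{e}{\Delta}+O(\|e\|^2)$. Since $d_k^2=2(1-z_k)$, Lemma~\ref{lem:cons} gives
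\[
d_{k+1}^2\le d_k^2-2\alpha_k\ip{\bar g_k}{\Delta}+\frac{C\alpha_k^2}{\alpha}(\theta+\Gamma\sqrt\alpha)\le d_k^2-2c_1\alpha_kd_k+c_1\alpha_k\bar d_k .
\]
The right side is convex in $d_k\in[0,\bar d_k]$. For small $\alpha$ its maximum is $(1-2c\alpha)\bar d_k^{\,2}\le\bar d_{k+1}^{\,2}$. This completes the induction. Finally, $\|x_{i,k}-x^*\|\le(\bar d+\Gamma\sqrt\alpha)(1-c\alpha)^{k-T}$ by Lemma~\ref{lem:cons}, and $\bar d+\Gamma\sqrt\alpha\le1$.

\end{document}
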